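# On the Limits of Reducing Discrepancy by Reducing Inconsistency in the Eigenvector Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kułakowski showed that lowering Koczkodaj's inconsistency index of a pairwise comparisons matrix by more than an explicit amount $\kappa$ lowers the discrepancy $\mathcal D$ between the judgements and the eigenvector ranking. This article shows that, over matrices of arbitrary order, $\kappa$ cannot be replaced by any fixed smaller fraction of itself. This is so even for uniform revisions, which shrink the logarithmic inconsistency of every triad in the same proportion.

The worst effect of such a revision is then determined. If $1+\mathcal D\le x$ beforehand, the supremum of $1+\mathcal D$ afterwards, over all orders, is
$$(1+o(1))\,\frac{x^3}{9e^4\ln^2x}\qquad(x\to\infty).$$
For a fixed order $n$ it is $(\max\{1,\lfloor (n-3)/4\rfloor\}+o(1))\,x$. These are also the best guarantees obtainable from any inconsistency index that is monotone under intensification of preferences. If $0<\mathcal D\le1$, every uniform revision lowers the discrepancy.

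## 1 Introduction

Comparisons in pairs came to decision theory from psychometrics [13], largely through Saaty's eigenvector method [12]. An expert estimates the ratio of importance of every two concepts, and the principal eigenvector of the resulting pairwise comparisons (PC) matrix serves as the ranking. When an inconsistency index, such as that of Saaty [12] or Koczkodaj [7], is too high, the judgements are revised.

Kułakowski [10] asked whether revision improves the output. He measured the output by the global ranking discrepancy [9], the largest disagreement between a judgement and the ranking, and postulated that a priority deriving procedure should *follow the inconsistency*. He bounded the discrepancy of the eigenvector by Koczkodaj's index and deduced a reduction $\kappa$ of the index beyond which the discrepancy must fall. The same discrepancy bound was later obtained for the geometric mean method [11].

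The required reduction can be large, and two remedies suggest themselves. One could use a better index. One could also revise more carefully, so that all triads improve together, as in the algorithm of Xu and Wei [15]. For the geometric mean method every step of that kind lowers the discrepancy. The present article determines how much these remedies can achieve for the eigenvector method.

Up to rescaling of the concepts, a Xu–Wei step raises all judgements to a power below one. The order given by the eigenvector is known to depend on such powers [6]; see also [14] and the survey [3]. Brunelli and Fedrizzi [4] made monotonicity under powers an axiom for inconsistency indices and found several indices that violate it. To our knowledge, the growth of the discrepancy under this operation has not been studied.

We first give a construction (Sec. 3) and use it to show that $\kappa$ is optimal when the order and the discrepancy are unrestricted (Sec. 4). We then find the exact asymptotics of the worst case for large discrepancy, both for unrestricted and for fixed order, and show that small discrepancies are safe (Sec. 5). The worst-case bounds apply to every index satisfying the axiom of Brunelli and Fedrizzi (Sec. 6).

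## 2 Preliminaries

### 2.1 Inconsistency and discrepancy

A PC matrix is a positive matrix $M=[m_{ij}]$ of order $n\ge3$ with $m_{ij}m_{ji}=1$. Let $\lambda$ be its principal eigenvalue and $w$ the associated positive eigenvector.

**Definition 1.** The *ranking error* of the pair $(i,j)$ is $m_{ij}w_j/w_i$. Put
$$E(M)=\max_{i,j}\,m_{ij}\frac{w_j}{w_i},\qquad T(M)=\max_{i,j,k}\,m_{ij}m_{jk}m_{ki}.$$
The *global ranking discrepancy* is $\mathcal D(M)=E(M)-1$, and *Koczkodaj's index* is $\mathcal K(M)=1-1/T(M)$.

These quantities satisfy
$$E(M)\le T(M)\le E(M)^3.\tag{1}$$
The first inequality is [10, Lemma 1]. The second holds because a triad product is a product of three ranking errors. The reduction proposed in [10, Corollary 2] is
$$\kappa(M)=\mathcal K(M)+\frac1{\mathcal D(M)+1}-1=\frac1{E(M)}-\frac1{T(M)}.$$
Indeed, $\mathcal K(M)-\mathcal K(M')>\kappa(M)$ gives $E(M')\le T(M')<E(M)$.

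### 2.2 Uniform revisions

**Definition 2.** Write $M^{(s)}=[m_{ij}^s]$. For $0<s<1$ this matrix is a *uniform revision* of $M$.

Every triad product is raised to the power $s$, so $T(M^{(s)})=T(M)^s$. The Xu–Wei matrix $[m_{ij}^s(w_i/w_j)^{1-s}]$ moves every judgement towards the current ranking. It is diagonally similar to $M^{(s)}$, and therefore has the same triad products and the same ranking errors.

By the same similarity argument, replacing $m_{ij}$ by $m_{ij}w_j/w_i$ changes none of the values $E(M^{(s)})$. We call the resulting matrix *normalised*. All its rows sum to $\lambda$, and if $E(M)\le x$ its entries lie in $[1/x,x]$. Adding the entries in reciprocal pairs gives the familiar estimate (cf. [1])
$$n\le\lambda\le \tfrac n2\,(x+1/x).\tag{2}$$

**Definition 3.** The worst outcome of a uniform revision is
$$F_n(x)=\sup\{E(M^{(s)}): M\text{ of order }n,\ E(M)\le x,\ 0<s<1\},\qquad F(x)=\sup_nF_n(x).$$

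By (1), $F(x)\le x^3$. Throughout, $L=\ln x$ and $\delta=1-s$.

## 3 Sources of discrepancy growth

The construction uses two groups of concepts that are in exact balance in $M$. A revision weakens one group more than the other, and the eigenvector moves sharply towards the second. A judgement that already opposed this direction then acquires a large error.

It is convenient to give the concepts multiplicities. Let $N$ be a PC matrix and $p\neq0$ a nonnegative vector of *masses*. The system
$$\sum_jN_{ij}^s\,p_jw_j=\lambda_sw_i\quad\text{for all }i\tag{3}$$
has a positive solution $w$, unique up to scale. On the support of $p$ this is Perron's theorem, and the other coordinates are then determined. Put
$$E_p(N^{(s)})=\max_{i,j}N_{ij}^s\,w_j/w_i,$$
where the maximum includes the concepts of mass zero.

**Lemma 1.** *Let $N[k]$ arise from $N$ by replacing concept $i$ with $\lfloor kp_i\rfloor+1$ copies, judged equal to one another. Then $T(N[k])=T(N)$, and $E(N[k]^{(s)})\to E_p(N^{(s)})$ as $k\to\infty$, uniformly for $s\in[0,1]$.*

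*Proof.* A triad containing two copies of one concept is consistent, which gives the first claim. Copies have equal rows and hence equal weights. So $E(N[k]^{(s)})=E_{p'}(N^{(s)})$, where $p'_i=(\lfloor kp_i\rfloor+1)/k\to p_i$.

A positive solution of (3) satisfies $w_i/w_j\le(\max_{a,b}N_{ab})^2$. Scaled to have sum $1$, it therefore stays in a compact set of positive vectors. By uniqueness it is continuous in $(p,s)$, and the second claim follows. ∎

We now join two circulant blocks. A single bordered circulant block was used for another purpose by Bozóki [2].

Let $A$ and $B$ be circulant PC matrices with entries in $[1/x,x]$. Let $\alpha_s$ and $\beta_s$ be the row means of $A^{(s)}$ and $B^{(s)}$, and put $\alpha=\alpha_1$, $\beta=\beta_1$. Choose $y\in(1/\alpha,\beta)$ and $v>0$, and set
$$c=\frac{\beta-y}{\alpha-1/y},\qquad \lambda=c\alpha+y=\frac cy+\beta,\qquad z=\lambda-cv.$$
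Assume that $v,z\in[1/x,x]$. Add two concepts $f,g$ and define $N$ by the following table. A number denotes a constant block, and the mass of a block is spread evenly over its concepts.

| | $A$ | $B$ | $f$ | $g$ | total mass |
|---|---|---|---|---|---|
| $A$ | $A$ | $y$ | $1/\alpha$ | $1/v$ | $c$ |
| $B$ | $1/y$ | $B$ | $1/y$ | $1/z$ | $1$ |
| $f$ | $\alpha$ | $y$ | $1$ | $1/x$ | $0$ |
| $g$ | $v$ | $z$ | $x$ | $1$ | $0$ |

**Lemma 2.** *We have $E_p(N)=x$. If $0<s<1$ and $c\alpha_s>\beta_s$, then*
$$E_p(N^{(s)})\ \ge\ \frac{(x\alpha)^s}{v^s+\dfrac{(z/y)^s}{c\alpha_s-\beta_s}}.\tag{4}$$

*Proof.* Every row of $N$ has mass-weighted sum $\lambda$, so the constant vector solves (3) for $s=1$. The largest entry of $N$ is $x$.

For general $s$, the solution of (3) equals some $R>0$ on $A$ and $1$ on $B$, where
$$\lambda_sR=c\alpha_sR+y^s,\qquad \lambda_s=cy^{-s}R+\beta_s.$$
The first equation gives $\lambda_s>c\alpha_s$. The second then gives $cR>y^s(c\alpha_s-\beta_s)$. The error of the pair $(g,f)$ is
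$$x^s\frac{w_f}{w_g}=x^s\,\frac{c\alpha^sR+y^s}{cv^sR+z^s}\ge\frac{(x\alpha)^s}{v^s+z^s/(cR)},$$
and (4) follows. ∎

## 4 Properties of the required inconsistency reduction

By (1), an inconsistent matrix has $T=E^\tau$ with $1\le\tau\le3$. When $\tau>1$ the estimate $E\le T$ has slack, and one might hope that a uniform revision preserves some of it. In fact the slack can disappear almost entirely.

**Theorem 1.** *Let $1<\tau<3$ and $0<\eta<1/2$. For every sufficiently large $x$ there is a PC matrix $M$, of some order, with $|E(M)-x|<\eta$, $T(M)=x^\tau$ and*
$$E(M^{(s)})\ge(1-\eta)\,T(M^{(s)})\qquad\text{for all }s\in[\eta,1-\eta].$$

*Proof.* Fix an integer $d\ge3$ with $d/(d-2)\le\tau$. For $t>1$ let $Z(t)$ be the circulant PC matrix of order $d$ whose entry at $(i,i+l)$ is $t^{(d-2l)/(d-2)}$, for $1\le l<d$. It is a rescaling of the matrix with constant upper triangle considered in [8].

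Every triad $i<j<k$ of $Z(t)$ has product $t^{d/(d-2)}$. The largest entry is $t$. As $t\to\infty$, the row mean of $Z(t)^{(s)}$ is $(1+o(1))t^s/d$, uniformly for $s\in[\eta,1]$.

Take $A=Z(x/2)$, $B=Z(x)$, $y=x/L$ and $v=\alpha x^{1-\tau}$. Then
$$\alpha\sim\frac x{2d},\qquad\beta\sim\frac xd,\qquad c\to2,\qquad v\sim\frac{x^{2-\tau}}{2d},\qquad z\sim\frac xd,$$
so the assumptions of Sec. 3 hold for large $x$.

Triads inside $A$ or inside $B$ have product at most $x^\tau$. The product of a triad with exactly two concepts in one block is an entry of that block. Up to inversion, the remaining products are
$$\alpha,\qquad\frac z{yv}\sim2Lx^{\tau-2},\qquad\frac{xy}z\sim\frac{dx}L,\qquad\frac{x\alpha}v=x^\tau.$$
The first three lie in $[1/x,x]$ for large $x$. Hence $T(N)=x^\tau$.

Uniformly for $s\in[\eta,1-\eta]$ we have $c\alpha_s-\beta_s=(2^{1-s}-1+o(1))x^s/d$. The second term of the denominator in (4) is thus $O((L/x)^s)$, which is $o(v^s)$ because $\tau<3$. Therefore $E_p(N^{(s)})\ge(1-o(1))x^{\tau s}$. By Lemma 1, $M=N[k]$ has the required properties for large $k$. ∎

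**Corollary 1.** *Let $M$ range over PC matrices of all orders.*

*(a) For $0<q<1$, the supremum of $E(M')/E(M)$ over all $M$ and all uniform revisions $M'$ with $\mathcal K(M)-\mathcal K(M')\ge q\,\kappa(M)$ equals $1/q$.*

*(b) For $0<s<1$, the inequality $\mathcal D(M^{(s)})\le\mathcal D(M)$ holds for all $M$ if and only if $s\le1/3$.*

*Proof.* (a) The hypothesis and (1) give
$$\frac1{E(M')}\ge\frac1{T(M')}\ge\frac q{E(M)}+\frac{1-q}{T(M)}\ge\frac q{E(M)}.$$
Conversely, take $M$ from Theorem 1 with $\tau=2$, and choose $s$ so that the middle inequality is an equality. As $x\to\infty$ we get $s\to1/2$ and $T(M^{(s)})\sim E(M)/q$. Since $\eta$ is arbitrary, the supremum is $1/q$.

(b) By (1), $E(M^{(s)})\le E(M)^{3s}$. If $s>1/3$, apply Theorem 1 with $1/s<\tau<3$ and $\eta<\min\{s,1-s\}$. ∎

## 5 Properties of the eigenvalue based procedure under revision

### 5.1 Any number of concepts

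Theorem 1 shows that the exponent in $F(x)\le x^3$ is optimal. The exact growth has a logarithmic correction.

**Theorem 2.** *As $x\to\infty$,*
$$F(x)=(1+o(1))\,\frac{x^3}{9e^4\ln^2x}.$$

*Proof of the lower bound.* For odd $d$ let $Y_d(t)$ be the circulant PC matrix of order $d$ with entry $t$ at $(i,i+l)$ for $1\le l\le(d-1)/2$. Take an odd $d\ge x$ and
$$\delta=\frac2{3L},\qquad A=Y_d(e^{-2}x),\qquad B=Y_d(x),\qquad y=\frac{\delta x}2,\qquad v=\frac1x.$$
Up to factors $1+O(1/x)$, we have $\alpha_s=\frac12(e^{-2}x)^s$ and $\beta_s=\frac12x^s$, and likewise for the exponent $1$. Hence $c=e^2(1-\delta)(1+O(1/x))$ and $z\sim x/2$, and the assumptions of Sec. 3 hold. Moreover
$$c\alpha_s-\beta_s=\tfrac12x^s\big((1-\delta)e^{2\delta}-1+O(1/x)\big)\sim\tfrac12\delta x^s.$$
Since $\delta^\delta\to1$, we have $(z/y)^s\sim1/\delta$. The denominator in (4) is therefore asymptotic to $2/(\delta^2x^s)$, and the numerator to $\frac12e^{-2}x^{2s}$. Their ratio is asymptotic to
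$$\frac{\delta^2x^{3s}}{4e^2}=\frac{x^3}{9e^4L^2}.$$
Lemma 1 gives the same asymptotic lower bound for $F(x+1)$, which suffices. ∎

For the upper bound we compare the Markov chains associated with $M$ and $M^{(s)}$. Relating a Perron eigenvalue to relative entropy in this way is classical [5]. Reciprocity will force the two chains to differ substantially whenever the eigenvector moves far.

*Proof of the upper bound.* Consider any sequence of triples $(M,s,x)$ with $x\to\infty$, where $M$ is normalised, of arbitrary order $n$, and $E(M)\le x$. Let $\lambda$ be the row sum of $M$, and let $(\lambda_s,w)$ be the principal eigenpair of $M^{(s)}$. Let $w_a$ and $w_b$ be the largest and the smallest weight. Put $u_i=\ln w_i$, $R=w_a/w_b$ and $W=\sum_jw_j$. The eigenvalue equation gives
$$x^{-s}W\le\lambda_sw_i\le x^sW.\tag{5}$$
Thus $R\le x^{2s}$. Also $E(M^{(s)})\le x^sR$. Terms of the sequence with $x^sR<x^3/L^3$ already satisfy the bound, so we may assume the opposite inequality. It implies
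$$\delta\le\frac{\ln L}L,\qquad \ln R\ge2L-3\ln L.\tag{6}$$

*Step 1: an entropy identity.* Put $r=\lambda/x$, $\rho=\lambda_s/(rx^s)$ and $\ell_{ij}=\ln(x/m_{ij})$. Then $\ell_{ij}\ge0$ and $\ell_{ij}+\ell_{ji}=2L$. The positive matrices
$$P_{ij}=\frac{m_{ij}}\lambda=\frac{e^{-\ell_{ij}}}r,\qquad Q_{ij}=\frac{m_{ij}^sw_j}{\lambda_sw_i}=\frac{e^{-s\ell_{ij}+u_j-u_i}}{\rho r}$$
are row stochastic, and
$$\ln(Q_{ij}/P_{ij})=\delta\ell_{ij}+u_j-u_i-\ln\rho.\tag{7}$$

Let $\varepsilon=\sqrt\delta$, and let $\mathbf e_a,\mathbf e_b$ be unit row vectors. Define the probability vectors
$$\pi=\varepsilon\sum_{k\ge0}(1-\varepsilon)^k\mathbf e_aQ^k,\qquad\sigma=\varepsilon\sum_{k\ge0}(1-\varepsilon)^k\mathbf e_bP^k,\qquad\pi'=\pi Q,\qquad\sigma'=\sigma P.$$
They satisfy $\pi=\varepsilon\mathbf e_a+(1-\varepsilon)\pi'$ and $\sigma=\varepsilon\mathbf e_b+(1-\varepsilon)\sigma'$. The following six numbers are nonnegative:
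$$I=\sum_{i,j}\pi_iQ_{ij}\ln\frac{Q_{ij}}{P_{ij}},\qquad h=\sum_{i,j}\pi_iQ_{ij}\ell_{ij},\qquad\xi=u_a-\pi'u,$$
$$J=\sum_{i,j}\sigma_iP_{ij}\ln\frac{P_{ij}}{Q_{ij}},\qquad h_0=\sum_{i,j}\sigma_iP_{ij}\ell_{ij},\qquad\zeta=\sigma'u-u_b.$$
We have $\pi u-\pi'u=\varepsilon\xi$ and $\sigma'u-\sigma u=\varepsilon\zeta$. Averaging (7) therefore gives
$$I=\delta h-\varepsilon\xi-\ln\rho,\qquad J=\ln\rho-\delta h_0-\varepsilon\zeta.$$
Consequently
$$I+J+\varepsilon(\xi+\zeta)+\delta h_0=\delta h,\qquad0\le\ln\rho\le\delta h.\tag{8}$$

By Jensen's inequality and (5) applied to $w_b$,
$$s\sum_jQ_{ij}\ell_{ij}\le\ln\sum_jQ_{ij}e^{s\ell_{ij}}=\ln\frac{x^sW}{\lambda_sw_i}\le2L+u_b-u_i.$$
Average this over $\pi$ and use $\pi u\ge u_a-\xi$, together with (6) and (8). The result is $sh\le3\ln L+\xi\le3\ln L+\sqrt\delta\,h$. Hence
$$h_0\le h=O(\ln L),\qquad I,\ J,\ \xi,\ \zeta,\ \ln\rho=o(1).\tag{9}$$

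*Step 2: both distributions are spread out.* Write $H(\nu)=\sum_i\nu_i\ln\frac1{r\nu_i}$. Let $\gamma_{ij}$ equal $2-1/L$, $1$ or $1/L$ according as $m_{ij}>1$, $m_{ij}=1$ or $m_{ij}<1$. By reciprocity $\gamma_{ij}+\gamma_{ji}=2$, so the numbers $\pi_i\pi_j\gamma_{ij}$ sum to $1$. Nonnegativity of relative entropy gives
$$0\le\sum_{i,j}\pi_iQ_{ij}\ln\frac{Q_{ij}}{\pi_j\gamma_{ij}}=I-h+\sum_j\pi'_j\ln\frac1{r\pi_j}-\sum_{i,j}\pi_iQ_{ij}\ln\gamma_{ij}.$$
Since $\pi\ge(1-\varepsilon)\pi'$, the sum over $j$ on the right is at most $H(\pi')+o(1)$.

Pairs with $m_{ij}\le1$ have $\ell_{ij}\ge L$, so their total mass under $\pi_iQ_{ij}$ is at most $h/L$. The last sum is therefore at least
$$(1-h/L)\ln(2-1/L)-(h/L)\ln L=\ln2-o(1).$$
The same argument applies to $(\sigma,P)$, with $-h_0$ in place of $I-h$. We obtain
$$H(\pi')\ge\ln2+h-o(1),\qquad H(\sigma')\ge\ln2-o(1).\tag{10}$$

*Step 3: comparisons between heavy and light concepts.* Let
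$$U=\{i:u_i\ge u_a-L/2\},\qquad V=\{j:u_j\le u_b+L/2\}.$$
By Markov's inequality, the complement of $U$ has $\pi'$-mass $t\le2\xi/L=o(1/L)$. By concavity it contributes at most $t\ln\frac n{rt}$ to $H(\pi')$. Since $n/r\le x$ by (2), this is at most $t\ln(x/t)=o(1)$. The same holds for $V$ and $\sigma'$.

Let $\mathbb E$ denote expectation when $i$ is drawn from $\pi'$ conditioned on $U$ and, independently, $j$ is drawn from $\sigma'$ conditioned on $V$. From (9) and (10),
$$\mathbb E\ln\frac1{r\pi'_i}\ge\ln2+h-o(1),\qquad\mathbb E\ln\frac1{r\sigma'_j}\ge\ln2-o(1),\qquad\mathbb E(u_i-u_j)\ge\ln R-o(1).\tag{11}$$

For $i\in U$ and $j\in V$, (6) gives $u_i-u_j\ge L-3\ln L$ and $\delta\ell_{ij}\le2\ln L$. By (7), both $Q_{ij}/P_{ij}$ and $P_{ji}/Q_{ji}$ tend to $0$ uniformly on $U\times V$.

Let $\varphi(t)=t\ln t-t+1$, so that $\varphi\ge0$ and $\varphi(0+)=1$. As $P$ and $Q$ are stochastic,
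$$I=\sum_{i,j}\pi_iP_{ij}\,\varphi(Q_{ij}/P_{ij}),\qquad J=\sum_{i,j}\sigma_jQ_{ji}\,\varphi(P_{ji}/Q_{ji}).$$
Keeping only the terms with $(i,j)\in U\times V$ yields
$$I\ge(1-o(1))\,\mathbb E\frac{P_{ij}}{\sigma'_j},\qquad J\ge(1-o(1))\,\mathbb E\frac{Q_{ji}}{\pi'_i}.$$
Put $\bar\ell=\mathbb E\,\ell_{ij}$. Jensen's inequality, (11) and the identity $\ell_{ji}=2L-\ell_{ij}$ give
$$\ln I\ge\ln2-\bar\ell-o(1),\qquad\ln J\ge\ln2+h+\ln R-2sL+s\bar\ell-o(1).$$
Adding $s$ times the first inequality to the second eliminates $\bar\ell$:
$$I^sJ\ge(4-o(1))\,e^hRx^{-2s}.\tag{12}$$

*Step 4: optimisation.* By (8), $I+J\le\delta h$. The weighted inequality of means gives
$$I^sJ\le s^s\Big(\frac{\delta h}{1+s}\Big)^{1+s}.$$
Since $h^{1+s}e^{-h}\le((1+s)/e)^{1+s}$, it follows that $I^sJe^{-h}\le(\delta/e)^{1+s}=(1+o(1))\delta^2/e^2$. Combining this with (12),
$$E(M^{(s)})\le x^sR\le(1+o(1))\,\frac{x^3}{4e^2}\,\delta^2e^{-3\delta L}.$$
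The function $\delta^2e^{-3\delta L}$ of $\delta>0$ has maximum $4/(9e^2L^2)$, attained at $\delta=2/(3L)$. This proves the upper bound. ∎

### 5.2 A fixed number of concepts

Lemma 1 produces large matrices. For a fixed order the worst growth is linear in $x$, and its slope can be found exactly. A *closed class* of a nonnegative matrix $G$ is a strong component of the digraph $\{(i,j):G_{ij}>0\}$ that no arc leaves.

**Lemma 3.** *Fix $n$. Suppose that $x\to\infty$, $s\to1$ and $M/x\to G$, where all rows of $G$ sum to $r$. Let $(\lambda_s,w)$ be the principal eigenpair of $M^{(s)}$. Then $\lambda_s/x^s\to r$, and $w_i/w_j\to1$ whenever $i,j$ lie in the same closed class. Moreover,*
$$x^{-s}m_{ij}^s\,w_j/w_i\to G_{ij}\quad\text{for all }j\tag{13}$$
*whenever $i$ lies in a closed class. If there is only one closed class, (13) holds for every $i$.*

*Proof.* We have $M^{(s)}/x^s\to G$, and the spectral radius is continuous. This gives the limit of $\lambda_s/x^s$.

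Restrict $w$ to a closed class $X$ and scale it to have maximum $1$. Every limit point $\bar w$ satisfies $G_X\bar w\le r\bar w$, where $G_X$ is the principal submatrix on $X$. No arc can then leave the set where $\bar w$ is smallest, so $\bar w$ is constant. This proves (13) for $i,j\in X$. The sum of the left side of (13) over all $j$ tends to $r$, and so does the sum over $j\in X$. The remaining terms thus tend to $0$.

Finally, a limit point of $w/\max_iw_i$ satisfies $G\bar w=r\bar w$. The sets where it is largest and smallest each contain a closed class. If that class is unique, $\bar w$ is constant. ∎

**Theorem 3.** *For every fixed $n\ge3$,*
$$\lim_{x\to\infty}\frac{F_n(x)}x=\max\Big\{1,\Big\lfloor\frac{n-3}4\Big\rfloor\Big\}.$$

*Proof. Upper bound.* Suppose that $E(M^{(s)})/x\to\Lambda>1$ along a sequence of normalised matrices with $E(M)\le x\to\infty$. Since $E(M^{(s)})\le\lambda_s\le nx^s$, we have $s\to1$. Pass to a subsequence with $M/x\to G$. Then $0\le G_{ij}\le1$ and $G_{ij}G_{ji}=0$. The rows of $G$ have a common sum $r$, and $r\ge\Lambda$ by Lemma 3.

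Every vertex has at least $k=\lceil r\rceil$ outgoing arcs. There are no loops or opposite arcs, so every closed class has at least $2k+1$ vertices. As $\Lambda>1$, (13) fails for some $i$. By Lemma 3 there are at least two closed classes, and some vertex lies in none. Thus $n\ge4k+3$ and $\Lambda\le k\le\lfloor(n-3)/4\rfloor$.

*Lower bound.* For an inconsistent $M$, the value $E(M^{(t)})$ is continuous in $t\ge0$, equals $1$ at $t=0$, and is unbounded by (1). So every $x\ge1$ is a value of $E$ in order $n$. Letting $s\to1$ gives $F_n(x)\ge x$.

Now let $k=\lfloor(n-3)/4\rfloor\ge2$ and $d=2k+1$, and fix $r\in(k-1,k)$. Split the concepts into sets $A$ and $B$, each indexed by the integers modulo $d$, and a nonempty remainder $C$. Fix $f\in A$. Define $M$ as follows.

- Inside $A$, $m_{i,i+l}=a_lx$ for $1\le l\le k$, where $a_l=r/k$.
- Inside $B$, $m_{i,i+l}=b_lx$ for $1\le l\le k$, where $b_1=\dots=b_{k-1}=1$ and $b_k=r-k+1$.
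- For $g\in C$, $m_{gf}=\sqrt x$, and $m_{gj}=rx/d$ for all $j\in B$.
- All entries not determined by these rules and reciprocity equal $1$.

Then $M/x$ tends to a matrix with row sums $r$ and closed classes $A$ and $B$. We consider $s=1$ and $s=1-L^{-2}$. In both cases $x^s\sim x$, and Lemma 3 gives $\lambda_s\sim rx$.

Let $W_A,W_B,W_C$ be the total weights of the three sets, and put $t=W_A/W_B$. For $g\in C$,
$$\lambda_sw_g=(rx/d)^sW_B+W_A+(x^{s/2}-1)w_f+W_C,\tag{14}$$
so $W_C=O(W_B+x^{-1/2}W_A)$.

Let $S_A$ and $S_B$ be the common column sums of the two circulant blocks of $M^{(s)}$. Summing the eigenvalue equations over each block gives
$$(\lambda_s-S_A)W_A=dW_B+(d-1+x^{-s/2})W_C,\qquad(\lambda_s-S_B)W_B=dW_A+d(rx/d)^{-s}W_C.$$
Hence
$$d/t\le\lambda_s-S_A=O(1/t+x^{-1/2}),\qquad dt\le\lambda_s-S_B=O(t+1/x).\tag{15}$$

For $s=1$ we have $S_A-S_B=O(1/x)$, so (15) bounds $t$ away from $0$ and $\infty$. The weights are asymptotically equal within $A$ and within $B$, and (14) gives $w_g\sim W_B/d$. Errors inside $A$ and inside $B\cup C$ are therefore at most $(1+o(1))x$, and all others are $O(\sqrt x)$. Thus $E(M)\le(1+o(1))x$.

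For $\delta=L^{-2}$ we have
$$S_A-S_B\sim\delta x\sum_{l=1}^k(b_l\ln b_l-a_l\ln a_l).$$
The sum is positive by strict convexity, because the $b_l$ have mean $r/k$ and are not all equal. Since $\lambda_s>S_A$, (15) gives $1/t=O(L^2/x)$. Now $w_f\sim W_A/d$, so every term on the right of (14) other than $x^{s/2}w_f$ is $O(L^2w_f)$. Therefore
$$E(M^{(s)})\ge x^{s/2}\,w_f/w_g\sim\lambda_s\sim rx.$$
As $F_n$ is nondecreasing, $\liminf F_n(x)/x\ge r$. Letting $r\to k$ completes the proof. ∎

With eleven concepts, a uniform revision can thus almost double the discrepancy.

### 5.3 Small discrepancy

The effect is absent near consistency, whatever the order.

**Theorem 4.** *If $0<\mathcal D(M)\le1$, then $\mathcal D(M^{(s)})<\mathcal D(M)$ for every $0<s<1$. By (1), this applies whenever $0<\mathcal K(M)\le1/2$.*

*Proof.* Normalise $M$, and put $x=E(M)\le2$ and $P=M/\lambda$. The principal eigenpair of $M^{(s)}$ is smooth in $s$. Let a dot denote the derivative at $s=1$, and let $u_i=\ln w_i$. The eigenvalue equation gives
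$$\dot u_i=h_i+(P\dot u)_i-\dot\lambda/\lambda,\qquad h_i=\sum_jP_{ij}\ln m_{ij}.$$

Let $\psi_i(s)=\ln\big(\frac1n\sum_jm_{ij}^s\big)$. Its second derivative is the variance of a variable with values in $[-L,L]$. Hence
$$h_i-\ln(\lambda/n)=\psi_i'(1)-\psi_i(1)=\int_0^1s\,\psi_i''(s)\,ds\in[0,L^2/2].$$

Write $\operatorname{osc}$ for the largest coordinate minus the smallest. By (2), $P_{ij}\ge2/(n(x^2+1))\ge2/(5n)$, so $\operatorname{osc}(P\dot u)\le\frac35\operatorname{osc}\dot u$. It follows that
$$\operatorname{osc}\dot u\le\tfrac54L^2<L,$$
because $\frac54\ln2<1$. Every error equal to $x$ therefore has logarithmic derivative $L+\dot u_j-\dot u_i>0$. So $E(M^{(s)})-x$ has the sign of $s-1$ for $s$ near $1$.

If the theorem failed, there would be a largest $s_1\in(0,1)$ with $E(M^{(s_1)})=x$, and $E(M^{(s)})<x$ on $(s_1,1)$. This contradicts the preceding statement applied to $M^{(s_1)}$. ∎

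The restriction on $\mathcal D$ cannot be replaced by the requirement that all judgements lie on Saaty's scale $\{1/9,\dots,1/2,1,2,\dots,9\}$.

**Example.** Take one concept $a$ of mass $350$, a block $B=Y_9(9)$ whose nine concepts have mass $9$ each, and two concepts $f,g$ of mass zero. Let
$$N_{aB}=2,\quad N_{fa}=2,\quad N_{fB}=\tfrac12,\quad N_{ga}=\tfrac16,\quad N_{gB}=8,\quad N_{gf}=9.$$
With $w_a=1$ and $w=e^\omega$ on $B$, system (3) reads
$$\lambda_s=350+81\cdot2^se^\omega=350\cdot2^{-s}e^{-\omega}+9+36(9^s+9^{-s}),$$
$$\lambda_sw_f=350\cdot2^s+81\cdot2^{-s}e^\omega,\qquad\lambda_sw_g=350\cdot6^{-s}+81\cdot8^se^\omega.$$
At $s=1$ we get $\omega=0$, $\lambda_1=512$ and $\dot\omega=\frac{320}{337}\ln9-\ln2\approx1.393$. The error of $(g,f)$ is about $9.435$, and all other errors are at most $9$.

The logarithmic derivatives of $\lambda_sw_f$ and $\lambda_sw_g$ are about $0.694$ and $3.038$. That of the error of $(g,f)$ is thus about $2.197+0.694-3.038<0$. Hence $E_p(N^{(s)})>E_p(N)$ for $s$ slightly below $1$. By Lemma 1, for large $k$ the matrix $N[k]$ lies on Saaty's scale and has a uniform revision of larger discrepancy.

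## 6 Properties of monotone inconsistency indices

It remains to ask whether another index would control the discrepancy better than $\mathcal K$.

**Definition 4.** An index $\mathit{IC}$ is *monotone* if $\mathit{IC}(M^{(s)})\le\mathit{IC}(M)$ for all $M$ and $0<s<1$. A function $\Gamma$ is a *guarantee* for $\mathit{IC}$ in order $n$ if all PC matrices $M,M'$ of order $n$ satisfy
$$E(M)\le x\ \text{ and }\ \mathit{IC}(M')\le\mathit{IC}(M)\quad\Longrightarrow\quad E(M')\le\Gamma(x).$$

Monotonicity is Axiom 3 of Brunelli and Fedrizzi [4]. It clearly holds for $\mathcal K$. It also holds for Saaty's index $(\lambda-n)/(n-1)$ and for the geometric consistency index [4, Propositions 1 and 3].

**Theorem 5.** *Every guarantee for a monotone index in order $n$ is at least $F_n$. There is a monotone index, vanishing exactly on consistent matrices, for which $F_n$ is a guarantee in every order $n$. Consequently, the best guarantee valid in all orders that a monotone index can have is $F(x)\sim x^3/(9e^4\ln^2x)$.*

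*Proof.* For the first claim take $M'=M^{(s)}$. For the second, let
$$\mathit{IC}^*(M)=\sup_{0<s<1}\mathcal D(M^{(s)}).$$
This index is finite and monotone, and $\mathit{IC}^*\ge\mathcal D$ by continuity. It vanishes exactly on consistent matrices. If $E(M)\le x$ and $\mathit{IC}^*(M')\le\mathit{IC}^*(M)$, then $E(M')\le1+\mathit{IC}^*(M)\le F_n(x)$. The last claim follows from Theorem 2. ∎

By (1), Koczkodaj's index has the guarantee $x^3$ in all orders. No monotone index improves on it by more than a factor $(9e^4+o(1))\ln^2x$.

In a fixed order, Saaty's index has the guarantee $\frac n2(x+1/x)$, by (2) and the inequality $E\le\lambda$. Theorem 3 shows that the optimal slope is about half as large when $n$ is large.

The discrepancy itself was suggested in [9] as a substitute for Saaty's index. The Example shows that it is not monotone, even at matrices on Saaty's scale.

## 7 Summary

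This article has examined how closely the eigenvector method follows the inconsistency in the sense of [10]. Over all orders, the reduction $\kappa$ cannot be lowered by any fixed factor. A uniform revision is safe for every matrix only if it removes at least two thirds of the logarithmic inconsistency of each triad. A milder one can raise the largest ranking error from a large value $x$ to about $x^3/(9e^4\ln^2x)$, while no monotone index registers a deterioration. For discrepancies of at most $100\%$, uniform revision always helps.

Two finite questions remain. The value of $E$ at which harmful revisions first appear lies between $2$ and $9.44$. The smallest order in which they occur lies between $4$ and $11$, since in order $3$ the eigenvector coincides with the geometric mean.
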